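# Collapse of the selection threshold for institutional incentives in large populations with frequency-dependent gains

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that rewards cooperators or punishes defectors needs to know whether the smallest sufficient incentive is also the cheapest. For the Donation and Public Goods games under Fermi imitation, Duong and Han proved that the expected cost is monotone in the incentive exactly up to a critical intensity of selection. We determine how far this result extends in well-mixed populations of size $N\to\infty$. The threshold has a positive limit in their games, but tends to zero in every dilemma whose limiting gain from cooperation is frequency dependent. For every Prisoner's Dilemma we prove matching lower and upper bounds. Write $f=P-S$ and $g=T-R$. If $g>f$, the threshold is asymptotic to $8\log\log N/((g-f)N)$. If $g<f$, it has order $(\log N)^2/N$ for reward and equals $N^{-3g/(2f+g)+o(1)}$ for punishment. We also construct nonlinear public goods games whose cost has arbitrarily many local minima, and a Prisoner's Dilemma in which the known ranking of reward and punishment is reversed.

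**Key words**: institutional incentives, phase transition, intensity of selection, finite populations, nonlinear public goods.

## 1 Introduction

Reward and punishment by an external institution can sustain cooperation, but they consume a budget. Minimizing this budget has been studied by optimal control in infinite populations (Wang et al., 2019) and through absorbing Markov chains in finite ones (Han and Tran-Thanh, 2018). Duong and Han (2021) analysed the finite problem for the Donation Game and the linear Public Goods Game. They showed that the cost has order $N^2\log N$, and that punishment is cheaper than reward whenever more than half cooperation is required. They also found a phase transition. The cost is monotone in the per-capita incentive up to an intensity of selection $\beta^*$. Above $\beta^*$ it has at least two turning points, and exactly two for $N\le100$.

Later work treated hybrid incentives, threshold schemes and social welfare (Duong et al., 2023, 2024; Nguyen et al., 2026). The analytical results on the phase transition rely on additivity: the payoff difference between the strategies is the same in every state. The closest work to ours is Duong et al. (2025), which considers general $2\times2$ games and collective risk games, with a different weighting of the initial states. It obtains neutral and strong selection limits and observes a phase transition numerically, but does not locate it analytically.

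In this paper we locate the transition for every Prisoner's Dilemma and for two broad classes of multi-player dilemmas. A threshold of constant order does not survive any frequency dependence in the limiting gain, however slight. The threshold instead lies on one of three much smaller scales in these classes, and reward and punishment can differ by a power of $N$. We then show by example that the $N^2\log N$ estimate, the count of turning points and the ranking of the incentives all fail beyond additive games.

The formula for sojourn times of a birth–death chain is classical (Ewens, 2004), and exponentially long fixation times in coexistence games are well known (Antal and Scheuring, 2006; Assaf and Mobilia, 2010). Monotonicity requires more, namely control of the derivative of the cost uniformly in the incentive. We obtain this by writing the cost per unit incentive as the mean of an incentive-independent function under an exponential family. This extends the ratio-of-polynomials formula of Duong and Han and turns derivatives into covariances.

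Section 2 describes the model, Section 3 states the results, Section 4 works out examples and Section 5 discusses what remains open. All proofs are in the Supplementary Information.

## 2 Materials and Methods

### 2.1 Cooperation dilemmas

Groups of $n\ge2$ players are sampled without replacement from a population of size $N$. A cooperator (C) earns $a_j$ and a defector (D) earns $b_j$ when $j$ co-players cooperate. We call the game a *dilemma* if $a_j<b_j$ for all $j$. With $i$ cooperators in the population, the average payoffs are

$$\Pi_C(i)=\sum_{j}\frac{\binom{i-1}{j}\binom{N-i}{n-1-j}}{\binom{N-1}{n-1}}a_j,\qquad \Pi_D(i)=\sum_{j}\frac{\binom{i}{j}\binom{N-1-i}{n-1-j}}{\binom{N-1}{n-1}}b_j .$$

Put $\delta_i=\Pi_C(i)-\Pi_D(i)$. Its large-population limit is the *gain function* (Peña et al., 2014)

$$\delta(x)=\sum_{j=0}^{n-1}\binom{n-1}{j}x^j(1-x)^{n-1-j}(a_j-b_j)<0,\qquad 0\le x\le1 .$$

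We write $f=-\delta(0)$, $g=-\delta(1)$ and $\bar\theta=-\int_0^1\delta$. For the Prisoner's Dilemma with payoffs $T>R>P>S$, the function $\delta$ is linear, $f=P-S$ and $g=T-R$.

A game is *additive* if $\delta_i$ is independent of $i$ for every $N$. Borrowing a term from Hauert et al. (2006), we call it *synergistic* if $\delta'>0$ on $[0,1]$.

### 2.2 Institutional reward and punishment

We use the model of Duong and Han (2021). At each step the institution spends $\theta>0$ per cooperator to raise that player's payoff by $\theta$, or $\theta$ per defector to lower it by $\theta$. Under the Fermi rule with intensity of selection $\beta>0$ (Traulsen et al., 2006), the number of cooperators moves from $i$ to $i\pm1$ with probability

$$\frac{i(N-i)}{N^2}\Big(1+e^{\mp\beta(\theta+\delta_i)}\Big)^{-1}.$$

Let $n_{ji}$ be the expected time spent at $i$ before absorption, starting from $j$. A mutant appears in either homogeneous state with equal probability, so the expected costs are

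$$E_r(\theta)=\frac\theta2\sum_{i=1}^{N-1}(n_{1i}+n_{N-1,i})\,i,\qquad E_p(\theta)=\frac\theta2\sum_{i=1}^{N-1}(n_{1i}+n_{N-1,i})(N-i).$$

We write $E$ for either of them.

### 2.3 Optimization problem and thresholds

The ratio of the fixation probabilities of C and D is $\exp(\beta\sum_i(\theta+\delta_i))$. With rare mutations, cooperation therefore has frequency at least $\omega\in(0,1)$ exactly when

$$\theta\ge\theta_0=\frac1{(N-1)\beta}\log\frac{\omega}{1-\omega}-\frac1{N-1}\sum_{i=1}^{N-1}\delta_i .$$

The institution minimizes $E$ under this constraint. For fixed $\omega$, we have $\theta_0\to\bar\theta$ as $N$ and $\beta N$ tend to infinity.

A general game need not have a single threshold, so we define

$$\beta_N^-=\inf\{\beta: E\text{ fails to be non-decreasing on }(0,\infty)\},$$
$$\beta_N^+=\sup\{\beta: E\text{ is non-decreasing on }(0,\infty)\}.$$

Thus $\beta_N^-\le\beta_N^+$. In the games of Duong and Han both equal $\beta^*$.

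## 3 Main results

Extend $\delta$ from $[0,1)$ with period one, let $G_\theta(x)=\int_0^x(\theta+\delta)$, and set

$$\Lambda(\theta)=\max_{x,y\in[0,1]}\big[G_\theta(x)-G_\theta(x+y)\big]+\min_{[0,1]}G_\theta,\qquad \Lambda^*=\sup_{\theta>0}\Lambda(\theta).$$

Taking $x=0$ shows that $\Lambda\ge0$. Informally, $\Lambda(\theta)>0$ means that a mutant can become trapped in a mixed population for long enough to dominate the expected cost.

For $\tau\in\mathbb R$, let $X_\tau$ have density proportional to $e^{\tau x-x^2/2}$ on $(0,\infty)$. Define the absolute constant

$$K=\sup_\tau \operatorname{Cov}(X_\tau,\log X_\tau)\in(0,\infty).$$

Our first result locates the phase transition.

**Theorem 3.1 (Critical intensity of selection).** *Fix a dilemma and let $N\to\infty$.*

1. *(additive games) If the game is additive, then $\beta_N^\pm\to2/|\delta|$.*

2. *(collapse of the threshold) If $\delta$ is not constant, then $\beta_N^-\le N^{-c}$ for some $c>0$ and all large $N$. Moreover, for each fixed $\beta>0$, the cost is non-monotonic for all large $N$.*

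3. *(games with a trap) If $\Lambda^*>0$, then*
$$\beta_N^\pm\sim\frac{\log\log N}{\Lambda^*N}.$$
*The hypothesis holds whenever $\delta(0)>\min\delta$ or $\delta(1)<\max\delta$.*

4. *(synergistic games) If $\delta'>0$ on $[0,1]$, then*
$$\beta_N^\pm\sim\frac{\delta'(1)}{K^2g^2}\,\frac{(\log N)^2}{N}\quad\text{for reward},\qquad \beta_N^\pm=N^{-\gamma+o(1)}\quad\text{for punishment},$$
*where*
$$\gamma=\frac{gQ}{1+gQ},\qquad Q=\frac1{f-g}+\frac1{2\delta'(1)}.$$

For reward, the lower bound in part 1 is contained in the proof of Lemma 1.7 in the supplement of Duong and Han (2021). We include part 1 for comparison with the others.

Our second result shows that no bound on the number of turning points holds across all dilemmas.

**Theorem 3.2 (Exponential growth and arbitrary cost profiles).**

1. *(growth rate) For a fixed dilemma and fixed $\beta>0$, we have $N^{-1}\log E(\theta)\to\beta\Lambda(\theta)$, locally uniformly in $\theta>0$.*

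2. *(arbitrary profiles) Let $h\ge0$ be continuous on $[1,2]$ and let $\varepsilon>0$. There are $n$, $\beta$ and an increasing benefit function $B$ such that the public goods game $a_j=B(j+1)-3$, $b_j=B(j)$ is a dilemma with $\bar\theta<1$ and, for all large $N$,*
$$\sup_{1\le\theta\le2}\big|N^{-1}\log E(\theta)-h(\theta)\big|<\varepsilon .$$
*In particular, the cost can have arbitrarily many local minima among the feasible incentives.*

Our third result concerns the optimal cost. Put $\Psi(x)=-(1+e^x)\log(1-e^{-x})$ for $x>0$.

**Theorem 3.3 (Optimization in the Prisoner's Dilemma).** *Fix a Prisoner's Dilemma, $\beta>0$ and $\omega\in(0,1)$, and let $N\to\infty$.*

1. *(the case $g>f$) We have $E(\theta_0)=e^{\beta(g-f)N/8+o(N)}$, whereas $\min_{\theta\ge\theta_0}E$ has order $N^2\log N$.*

2. *(the case $g<f$) With $\bar\theta=(f+g)/2$,*
$$\frac2{N^2}\min_{\theta\ge\theta_0}E_p\to\bar\theta\,\Psi\big(\beta(\bar\theta-g)\big),\qquad \frac2{N^2}\min_{\theta\ge\theta_0}E_r\to\min_{\bar\theta\le\theta\le f}\theta\,\Psi\big(\beta(\theta-g)\big).$$
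*In particular, optimal reward is asymptotically no more expensive than optimal punishment.*

## 4 Explicit computations for the Prisoner's Dilemma

**Example 4.1 (three neighbouring games).** If $g>f$, then $\Lambda^*=\Lambda(\bar\theta)=(g-f)/8$ (Section S7). If $g<f$, then $\delta'=f-g$ and $\gamma=3g/(2f+g)$. Theorem 3.1 thus covers every Prisoner's Dilemma. The last two games below each differ from the first in one payoff.

| $(T,R,P,S)$ | threshold for reward | threshold for punishment |
|---|---|---|
| $(5,4,1,0)$ | $\to2$ | $\to2$ |
| $(5,3,1,0)$ | $\sim8\log\log N/N$ | $\sim8\log\log N/N$ |
| $(5,4,2,0)$ | $\sim(\log N)^2/(K^2N)$ | $N^{-3/5+o(1)}$ |

Fix $\beta$ and $\omega$. In the first game, the estimates of Duong and Han show that choosing $\theta_0$ loses a factor of at most $2+o(1)$. In the second it loses a factor $e^{\beta N/8+o(N)}$.

**Example 4.2 (reversed ranking).** Take $(5,4,2,0)$ and $\beta=\log4$. The punishment limit in Theorem 3.3 is $\frac92\log2>3.11$. The reward limit is at most its value at $\theta=2$, which is $10\log\frac43<2.88$. So reward is strictly cheaper for every fixed $\omega$ and all large $N$. In the games of Duong and Han, punishment is strictly cheaper whenever $\omega>1/2$.

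Furthermore, $x\Psi'(x)/\Psi(x)\to0$ as $x\to0$ and as $x\to\infty$. Hence $\theta\Psi(\beta(\theta-1))$ is increasing on $[3/2,2]$ for both small and large $\beta$. The minimal reward $\theta_0$ is therefore asymptotically optimal for small fixed $\beta$, fails to be so at $\beta=\log4$, and is so again for large $\beta$.

## 5 Discussion

In an additive game, an institution facing moderately weak selection can use the smallest sufficient incentive in a population of any size. In a Prisoner's Dilemma with $g>f$, this choice is exponentially wasteful at every fixed intensity, because it turns the dilemma into a coexistence game. When $g<f$ it produces a coordination game, and the factor $\log N$ disappears from the cost.

In synergistic games, the decrease responsible for Theorem 3.1(4) occurs near $\theta=g$, which lies below $\theta_0$ for fixed $\omega$. Loss of monotonicity and loss of optimality of $\theta_0$ are then different events, and Theorem 3.3 describes the second for the Prisoner's Dilemma.

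Our results are asymptotic, and convergence on the scale $\log\log N$ will be slow. We do not prove that $\beta_N^-=\beta_N^+$ for a given $N$. For non-synergistic multi-player games with $\Lambda^*=0$ and non-constant $\delta$, we bound the threshold only through Theorem 3.1(2). That theorem does not cover non-additive multi-player games with constant $\delta$. Other weightings of the initial states also remain to be studied.

## References

- Antal, T. and Scheuring, I. (2006). Fixation of strategies for an evolutionary game in finite populations. *Bull. Math. Biol.* 68.
- Assaf, M. and Mobilia, M. (2010). Large fluctuations and fixation in evolutionary games. arXiv:1007.0327.
- Duong, M. H. and Han, T. A. (2021). Cost efficiency of institutional incentives in finite populations. arXiv:2103.01131. Journal version: *Proc. R. Soc. A* 477, 20210568.
- Duong, M. H., Durbac, C. M. and Han, T. A. (2023). Cost optimisation of hybrid institutional incentives for promoting cooperation in finite populations. *J. Math. Biol.* 87, 77.
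- Duong, M. H., Durbac, C. M. and Han, T. A. (2024). Cost optimisation of individual-based institutional reward incentives for promoting cooperation in finite populations. arXiv:2402.07663.
- Duong, M. H., Durbac, C. M. and Han, T. A. (2025). Cost of institutional incentives for promoting cooperation in $2\times2$ games and collective risk games. arXiv:2506.02968.
- Ewens, W. J. (2004). *Mathematical Population Genetics I*. Springer.
- Han, T. A. and Tran-Thanh, L. (2018). Cost-effective external interference for promoting the evolution of cooperation. *Sci. Rep.* 8.
- Hauert, C., Michor, F., Nowak, M. A. and Doebeli, M. (2006). Synergy and discounting of cooperation in social dilemmas. *J. Theor. Biol.* 239.
- Nguyen, V. A. et al. (2026). Social welfare optimisation under institutional reward and punishment. arXiv:2605.31330.
- Peña, J., Lehmann, L. and Nöldeke, G. (2014). Gains from switching and evolutionary stability in multi-player matrix games. *J. Theor. Biol.* 346.
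- Traulsen, A., Nowak, M. A. and Pacheco, J. M. (2006). Stochastic dynamics of invasion and fixation. *Phys. Rev. E* 74.
- Wang, S., Chen, X. and Szolnoki, A. (2019). Exploring optimal institutional incentives for public cooperation. *Commun. Nonlinear Sci. Numer. Simul.* 79.

---

# Supplementary Information

Throughout, $M=N-1$, $\kappa=\beta N$, $H=\sum_{j=1}^M1/j$, and $N$ is large. Positive constants $c,C$ may depend on the game and on a fixed $\varepsilon$, but not on $N$, $\beta$ or $\theta$. Primes denote derivatives in $\theta$, except on $\delta$ and $h$.

The number $\delta_i$ is a polynomial in $i/N$ whose coefficients differ from those of $\delta$ by $O(1/N)$. Hence

$$\delta_i=\delta(i/N)+O(N^{-1}),\qquad \delta_{i+1}-\delta_i=N^{-1}\delta'(i/N)+O(N^{-2}).\tag{1}$$

Fix $L$ with $|\delta_i|\le L$ for all $i$ and $N$.

## S1 The cost function and its derivative

Extend $\delta_1,\dots,\delta_M$ with period $M$. Put $s_j=\theta+\delta_j$ and $r_k=e^{-\beta(s_1+\dots+s_k)}$, so that $r_0=1$ and $r_{M+k}=r_Mr_k$.

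Let $Y$ take the values $y=0,\dots,M$ with probabilities $p_y$ proportional to $r_y$. Let $Z=M-Y$, with law $q_z=p_{M-z}$. For any function $a$ that does not depend on $\theta$,

$$(\mathbb E\,a(Y))'=-\beta\operatorname{Cov}(a(Y),Y).\tag{2}$$

In particular, $Y$ decreases and $Z$ increases stochastically with $\theta$. For $0\le k,y\le M$, define

$$\varphi_k=\frac{p_0}{p_k}\mathbb P(Y\ge k),\quad \psi_k=\frac{q_0}{q_k}\mathbb P(Z\ge k),\quad w_k=\varphi_k+\psi_{M-k},\quad W_k(y)=\frac{r_{k+y}}{r_kr_y}.$$

Finally, let $\mu_0=1$, $\mu_M=1/M$, and $\mu_k=\frac1k+\frac1{k+1}$ otherwise. Then $\sum\mu_k=2H$, $k\mu_k\le2$ and $\mu_k\le3/(k+1)$.

**Lemma S1.** *Let $v_i=(n_{1i}+n_{N-1,i})\,i(N-i)/N^2$. Then*

$$v_i=\Big(\frac1{r_{i-1}}+\frac1{r_i}\Big)\big(\mathbb P(Y\ge i)+r_M\mathbb P(Y<i)\big)=(w_{i-1}-p_0)+(w_i-p_M),\tag{3}$$

$$w_i=\mathbb E\big[W_i(Y)(1+\mathbf 1_{Y=M-i})\big].\tag{4}$$

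*Moreover $E=\frac12N^2\theta\,\Phi$, where*

$$\begin{aligned}\Phi_p&=\sum_{i=1}^M\frac{v_i}{i}=\sum_{k=0}^M\mu_kw_k-H(p_0+p_M),\\ \Phi_r&=\sum_{i=1}^M\frac{v_i}{N-i}=\sum_{k=0}^M\mu_kw_{M-k}-H(p_0+p_M).\end{aligned}\tag{5}$$

*Proof.* Let $U_i$ and $V_i$ be the expected numbers of upward and downward jumps from $i$. Then $V_i=U_ir_i/r_{i-1}$.

Start at $1$, and let $\rho$ be the probability of reaching $N$. Counting crossings of an edge gives $U_i-V_{i+1}=\rho$, with $V_N=0$. Hence $r_iU_i=\rho\sum_{k=i}^Mr_k$, and $V_1=1-\rho$ gives $\rho=p_0$. Starting at $N-1$, the same count gives $r_iU_i=p_M\sum_{k<i}r_k$.

The number $v_i$ is the sum of $U_i+V_i$ over both starts, which proves the first equality in (3). The second follows from $\varphi_i=\mathbb P(Y\ge i)/r_i$ and $\psi_{M-i}=r_M\mathbb P(Y\le i)/r_i$.

Summing $p_yW_i(y)=p_0r_{i+y}/r_i$ over $y\le M-i$ gives $\varphi_i$, and summing over $y\ge M-i$ gives $\psi_{M-i}$. This proves (4). Formula (5) follows from (3). ∎

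The key point is that $W$ does not depend on $\theta$:

$$W_i(y)=\exp\Big(-\beta\sum_{j=1}^y(\delta_{i+j}-\delta_j)\Big),\qquad |\log W_i(y)|\le2L\beta\min(y,i,M-i).\tag{6}$$

The bound by $i$ follows from symmetry in $i$ and $y$. The bound by $M-i$ follows from $W_i(y)=(r_{i+y}/r_{M+y})(r_M/r_i)$. We also use $|W-1|\le|\log W|\max(1,W)$.

Since $W_i(0)=W_i(M)=1$, equations (3) and (4) give

$$v_i\ge\sum_{y>0}p_yW_{i-1}(y)+\sum_{y<M}p_yW_i(y).\tag{7}$$

Next, $\psi_k=\mathbb EF_k(Z)$, where $F_k(z)=0$ for $z>M-k$, and otherwise

$$F_k(z)=W_{M-k}(M-z)=\exp\Big(-\beta\sum_{j=1}^z(\delta_{N-j}-\delta_{N-j-k})\Big).\tag{8}$$

Use (6) when $i+y\le M$ and (8) otherwise. This shows that $W\le1$ if $\delta_1,\dots,\delta_M$ is increasing, and $W\ge1$ if it is decreasing.

## S2 Finite population estimates

**Lemma S2.** *There is $\Theta>L$ such that $(\theta v_i)'>0$ and $v_i\le4$ for all $i$, all $\beta>0$ and all $\theta\ge\Theta$.*

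*Proof.* Put $x=\beta(\theta+L)$ and $\eta=2L/(\theta+L)$, and assume $\eta\le1/2$. Consecutive ratios of the $r_k$ lie in $[e^{-x},e^{-(1-\eta)x}]$. Therefore

$$\mathbb EY\le\frac1{e^{(1-\eta)x}-1}\le\frac2x,\qquad p_M\le\frac1N,\qquad p_0\le1-e^{-x}+\frac1N,$$

where the last inequality follows from $1-p_0\ge e^{-x}(1-p_M)$. Consequently $xp_0\mathbb EY\le e^{-1}(1-\eta)^{-2}+2/N$.

By (3) and (4), $v_i=\mathbb E\,m(Y)+\mathbb E\,\zeta(Y)$, where

$$m=2-\mathbf 1_0-\mathbf 1_M+\mathbf 1_{M-i}+\mathbf 1_{M-i+1},\qquad|\zeta|\le2|W_{i-1}-1|+2|W_i-1|.$$

By (6), $p_y|\zeta(y)|\le4\eta p_0\,xy\,e^{-xy/2}$. By (2), both $|\mathbb E\zeta|$ and $|(\theta\,\mathbb E\zeta)'|$ are therefore at most

$$4\eta p_0\sum_{y=1}^Mxy(3+xy)e^{-xy/2}\le C\eta\,(x+N^{-1})\min(N,x^{-1})\le C\eta .$$

For the main term, $\mathbb Em\le3$, and (2) gives

$$\begin{aligned}(\theta\,\mathbb Em)'&\ge2-p_0-p_M-xp_0\mathbb EY-2\sup_{t\ge1}(t-1)e^{-(1-\eta)t}\\&\ge1-e^{-1}-2e^{-2}-C(\eta+N^{-1}).\end{aligned}$$

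Since $1-e^{-1}-2e^{-2}>1/3$, it suffices to make $\eta$ small. ∎

Monotonicity thus needs checking only for $\theta\le\Theta$. We may enlarge $\Theta$ to any fixed value. In this range, consecutive ratios of the $p_y$ are $e^{O(\beta)}$, so

$$1/N\le\max_yp_y\le C(1+\kappa)/N.\tag{9}$$

**Lemma S3.** *Fix $\varepsilon>0$. For all $\beta>0$ and $0<\theta\le\Theta$,*

$$\mathbb E\max_iW_i(Y)\le C(1+\kappa)e^{\kappa\Lambda(\theta)+C\beta},\qquad \Phi(\theta)\ge c\,e^{\kappa(\Lambda(\theta)-\varepsilon)}.$$

*Proof.* By (1), $\log r_k=-\kappa G_\theta(k/M)+O(\beta)$ for $k\le2M$. Since $p_0=\max p/\max_{k\le M}r_k$,

$$p_yW_i(y)=(\max p)\exp\Big(\kappa\Big[G_\theta\big(\tfrac iM\big)-G_\theta\big(\tfrac{i+y}M\big)+\min_{[0,1]}G_\theta\Big]+O(\beta)\Big).$$

The upper bound follows from (9). The functions $G_\theta$ are uniformly Lipschitz, so the bracket exceeds $\Lambda(\theta)-\varepsilon/2$ for at least $cN^2$ pairs with $i\ge1$ and $y<M$. The lower bound now follows from (7), (9) and $\Phi\ge N^{-1}\sum v_i$. ∎

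In a synergistic game $W\le1$, so (4) and (5) give

$$\Phi\le2H+3/2.\tag{10}$$

Lemma S3 then shows that $\Lambda^*=0$ for such games. Note that $\Lambda(\theta)=0$ for $\theta\ge L$ in every game.

**Lemma S4.** *There is $c>0$ such that $E$ is increasing whenever $(1+\kappa)^3e^{\kappa\Lambda^*}\le c\log N$.*

*Proof.* Let $\theta\le\Theta$. By (4) and (5),

$$\Phi=H(2-p_0-p_M)+\mathbb E\,\xi(Y).$$

For punishment, $\xi(y)=\sum_k\mu_k(W_k(y)-1)+\mu_{M-y}W_{M-y}(y)$. For reward, replace each $\mu_k$ by $\mu_{M-k}$.

From (6), $k\mu_k\le2$ and $W_0=1$, we get $|\xi(y)|\le C(1+\kappa)\max_iW_i(y)$. The hypothesis forces $\beta\le1$, so (2) and Lemma S3 give

$$|(\theta\,\mathbb E\xi)'|\le(1+\Theta\kappa)\,\mathbb E|\xi|\le C(1+\kappa)^3e^{\kappa\Lambda^*}.$$

On the other hand, (2) and (9) give

$$\big(\theta(2-p_0-p_M)\big)'\ge1-\beta\theta p_0\mathbb EY\ge1-C\kappa(1+\kappa)/N\ge1/2 .$$

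Hence $(\theta\Phi)'>0$ if $c$ is small. ∎

## S3 Phase transition: traps and collapse

*Proof of Theorem 3.1(3).* If $\kappa\le(1-\varepsilon)\log\log N/\Lambda^*$, Lemma S4 applies.

Suppose instead that $\kappa\ge(1+\varepsilon)\log\log N/\Lambda^*$. Choose $\theta_1\in(0,\Theta)$ with $\Lambda(\theta_1)$ close enough to $\Lambda^*$. Lemma S3 gives $\Phi(\theta_1)\ge c(\log N)^{1+\varepsilon/2}$, whereas Lemma S2 gives $\Phi(\Theta)\le4H$. Thus $E(\theta_1)>E(\Theta)$.

It remains to prove the criterion. If $\delta(x_0)<\delta(0)$, choose $\theta\in(f,-\delta(x_0))$. Let $x_1$ be the first sign change of $\theta+\delta$, and put $m=\min_{[x_1,1]}G_\theta$. Then $\min_{[0,1]}G_\theta=\min(0,m)$, so

$$\Lambda(\theta)\ge G_\theta(x_1)-\max(0,m)>0.$$

If $\delta(x_0)>\delta(1)$, choose $\theta\in(-\delta(x_0),g)$. Let $x_1$ be the last sign change, and let $m=\min_{[0,x_1]}G_\theta$ be attained at $z$. Taking $x=x_1$ and $x+y=1+z$ gives

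$$\Lambda(\theta)\ge G_\theta(x_1)-\max(m,G_\theta(1))>0.\qquad∎$$

Part 2 of Theorem 3.1 follows from part 3 and the next lemma.

**Lemma S5.** *Suppose that $\delta$ is not constant and $\Lambda^*=0$. There is $c_0>0$ such that, for each fixed $\beta_0$ and large $N$, the cost is non-monotonic whenever $N^{-c_0}\le\beta\le\beta_0$. In a synergistic game this holds for all $\beta\ge N^{-c_0}$.*

*Proof.* At $\theta_1=\frac12\min|\delta|$ we have $-C\le s_j\le-c$. Hence

$$p_{M-z}W_{i-1}(M-z)=p_M\frac{r_{i-1+M-z}}{r_{i-1+M}}\ge p_Me^{-C\beta z},\qquad \frac1{p_M}\le\sum_{z=0}^Me^{-c\beta z}.$$

Both resulting geometric sums have order $\min(N,1+1/\beta)$. So (7) gives $v_i\ge c$, and $\Phi(\theta_1)\ge c\log N$.

At $\theta_2=-M^{-1}\sum\delta_i=\bar\theta+O(1/N)$ we have $r_M=1$, so $v_i=1/r_{i-1}+1/r_i$ by (3). The criterion just proved gives $\delta(0)<-\bar\theta<\delta(1)$. Therefore, for a small fixed $\varepsilon$,

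$$1/r_i\le e^{-c\beta\min(i,M-i)}\qquad\text{when }\min(i,M-i)\le\varepsilon N .$$

Since $G_{\bar\theta}$ is periodic, $\max G_{\bar\theta}=\Lambda(\bar\theta)=0$. Thus $1/r_i\le e^{C\beta}$ for the other $i$, and

$$\Phi(\theta_2)\le C\log^+(1/\beta)+Ce^{C\beta}.$$

If $\delta_i$ is increasing, then $1/r_i\le1$ for all $i\le M$, and the last term can be replaced by $C$. In either case, a small $c_0$ gives $E(\theta_2)<E(\theta_1)$, although $\theta_2>\theta_1$. ∎

## S4 Phase transition: additive games

*Proof of Theorem 3.1(1).* Put $x=\beta(\theta+\delta_1)$. Here $W=1$, so

$$\Phi_r=H(2-p_0-p_M)+\sum_k\mu_kp_k,$$

and $\Phi_p$ is obtained by replacing $x$ by $-x$.

For $x\ge0$ we have $p_0=1-e^{-x}+e^{-x}p_M$ and $p_M\le\min\{1/N,\,2/(xMN)\}$. This identity, its derivative in $x$, and symmetry give, for all real $x$,

$$\Phi=H(1+e^{-|x|})+O(1),\qquad p_0\mathbb EY+p_M\mathbb EZ\le e^{-|x|}+2/N.\tag{11}$$

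We claim that

$$-1\le\frac d{dx}\sum_k\mu_kp_k=\sum_k\mu_kp_k(\mathbb EY-k)\le2Hp_0\mathbb EY+2 .$$

The lower bound holds because $\mu_k+\frac12\mathbf 1_{k=0}$ is non-increasing and $p_0\mathbb EY\le2$. For $x\ge0$, the upper bound follows from $p_k\le p_0$. For $x<0$, use $p_k\le p_0+|x|kp_k$. The additional term is at most $2|x|\,\mathbb E(\mathbb EY-Y)^+\le2|x|\,\mathbb EZ\le2$.

The claim and (11) give $|d\Phi/dx|\le He^{-|x|}+C$. For $\beta|\delta_1|\le2-\varepsilon$ and $\theta\le\Theta$, the variable $x$ is bounded, and

$$(\theta\Phi)'\ge He^{-|x|}\big(e^{|x|}+1-x-\beta|\delta_1|\big)-C\ge\varepsilon He^{-|x|}-C>0 .$$

If $\beta|\delta_1|\ge2+\varepsilon$, compare the cost at a fixed $x>0$ with the cost at $x=0$. By (11), their ratio is at most $\big(1+\frac x{2+\varepsilon}\big)\frac{1+e^{-x}}2+o(1)$. This is less than one if $x$ is small. ∎

## S5 Phase transition: synergistic games

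In this section $\delta'>0$ on $[0,1]$. By (1), $c/N\le\delta_{i+1}-\delta_i\le C/N$ for $1\le i<M$.

### S5.1 Auxiliary estimates

**Lemma S6.** *For every $\beta>0$, the sequences $\varphi_k$ and $\psi_k$ are non-increasing in $k$, and*

$$0\le\varphi_k'\le\beta k\varphi_k,\qquad0\le-\psi_k'\le\beta k\psi_k .$$

*For fixed $\varepsilon>0$, we have $\varphi_k\le e^{-c\beta k}$ if $\theta\le f-\varepsilon$, and $\psi_k\le e^{-c\beta k}$ if $\theta\ge g+\varepsilon$.*

*Proof.* By (8), $F_k(z)$ is non-increasing in both variables. So $\psi_k$ is non-increasing in $k$ and in $\theta$. In the definition of $\psi_k$, the factor $q_0/q_k$ is proportional to $e^{-\beta k\theta}$, and the other factor increases with $\theta$. This gives $-\psi_k'\le\beta k\psi_k$.

If $\theta\ge g+\varepsilon$, then $s_{N-j}\ge\varepsilon/2$ for $j\le cN$. Hence $\psi_k\le q_0/q_k\le e^{-\beta\varepsilon k/2}$ for $k\le cN$. Monotonicity in $k$ extends this to all $k$, with a smaller constant.

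The substitution $s_j\mapsto-s_{N-j}$ exchanges $\varphi$ and $\psi$ and gives the remaining statements. ∎

We may take $c_0<\gamma$ in Lemma S5. By Lemmas S4 and S5, it remains to treat the range

$$c(\log N)^{1/3}\le\kappa\le N^{1-c_0},\qquad\theta\le\Theta.\tag{12}$$

All error terms in the rest of this section are uniform in this range. Put

$$\lambda=\delta'(1),\quad\ell=N/\sqrt{\lambda\kappa},\quad\theta_+=-\delta_M,\quad d_k=\delta(1)-\delta(1-k/N).$$

Then $\ell\to\infty$, $\ell=o(N)$, $\beta\ell=\sqrt{\kappa/\lambda}$ and $\theta_+\to g$. Also, $d_k$ has order $k/N$.

**Lemma S7.** *We have $\operatorname{Var}Z\le C\ell^2$ and $|p_0'|,|p_M'|\le\beta$. For $k\ge1$,*

$$-\psi_k'\le\min\Big\{\beta k,\ \beta(M-k+1),\ \beta+\frac{1+o(1)}{d_k}\Big\}.\tag{13}$$

*Proof.* The second differences of $\log q_z$ are at most $-c/\ell^2$. On either side of a mode, the conditional law of the distance to the mode is therefore dominated, in likelihood ratio, by the law proportional to $e^{-cj(j-1)/(2\ell^2)}$. This proves the variance bound.

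By log-concavity, $q_{z+1+j}/q_j$ is non-increasing in $j$. So $Z-z-1$, conditioned on $Z>z$, is stochastically smaller than $Z$. It follows that $\mathbb EZ\le z+1+\mathbb P(Z>z)\,\mathbb EZ$, and hence

$$\Gamma_z:=\operatorname{Cov}(\mathbf 1_{Z>z},Z)\le\mathbb P(Z\le z)\,\mathbb EZ\le z+1 .$$

The case $z=0$ gives $|p_M'|\le\beta$, and $|p_0'|\le\beta$ follows by symmetry.

The variance bound also gives $\Gamma_z\le J:=\lceil C\ell\rceil$. By (2) and summation by parts,

$$-\psi_k'=\beta\sum_z\big(F_k(z)-F_k(z+1)\big)\Gamma_z\le\beta\sum_{z<J}F_k(z).$$

The last sum has at most $M-k+1$ non-zero terms, each at most one. By (1), $\delta_{N-j}-\delta_{N-j-k}=d_k(1+O(j/N))$. Thus $F_k(z)\le e^{-(1-o(1))\beta d_kz}$ for $z<J$, and a geometric series gives the third bound in (13). The first bound is in Lemma S6. ∎

We record three consequences. Put

$$A_r=-\sum_k\mu_k\psi_k',\qquad A_p=-\sum_k\mu_{M-k}\psi_k',$$

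and write $A$ for the one corresponding to $\Phi$. Splitting the sum at $k=N/2$ gives

$$\sum_k(\mu_k+\mu_{M-k})\beta ke^{-c\beta k}\le C+CH\kappa e^{-c\kappa/2}\le C.$$

Also $\beta H\to0$. So (5) and Lemmas S6 and S7 yield

$$\Phi'\ge-A-o(1)\ \text{ for all }\theta,\qquad\Phi'\le-A+C\ \text{ for }\theta\le f-\varepsilon,\tag{14}$$

$$A\le C\ \text{ for }\theta\ge g+\varepsilon.\tag{15}$$

Finally, (3), (4), (6) and (9) give $v_i\ge2-C\beta\min(i,N-i)$. Keeping the $\lfloor1/\beta\rfloor$ most heavily weighted $v_i$ in (5), we obtain

$$\Phi\ge2\log(1/\beta)-C.\tag{16}$$

### S5.2 Reward

Put $\tau=\beta\ell(\theta-\theta_+)$ and $K(\tau)=\operatorname{Cov}(X_\tau,\log X_\tau)>0$. Set $K(\pm\infty)=0$.

**Lemma S8.** *Along any sequence satisfying (12) with $\tau\to\tau_\infty\in[-\infty,\infty]$, we have $A_r/(\beta\ell)\to2K(\tau_\infty)$. Moreover $K<\infty$.*

*Proof.* Fix $u>0$ and let $k/\ell\to u$. By (2),

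$$-\psi_k'/(\beta\ell)=-\operatorname{Cov}(F_k(Z),Z/\ell).$$

By (8), $F_k(z)\to e^{-ux}$ when $z/\ell\to x$.

Suppose that $\tau_\infty$ is finite. By (1), $q_z/q_0\to e^{\tau_\infty x-x^2/2}$ when $z/\ell\to x$. For all $z$, we have $q_z/q_0\le e^{\tau z/\ell-cz(z-1)/\ell^2}$. Thus $Z/\ell$ converges in law, with all moments, to $X=X_{\tau_\infty}$. Hence $-\psi_k'/(\beta\ell)\to-\operatorname{Cov}(e^{-uX},X)$.

If $\tau_\infty=-\infty$ or $+\infty$, stochastic monotonicity in $\tau$ shows that $Z/\ell$ tends in probability to $0$ or $\infty$, respectively. Then $F_k(Z)$ tends in probability to $1$ or $0$. Since $\operatorname{Var}(Z/\ell)\le C$, the covariance tends to zero.

In all cases, (13) gives $0\le-\psi_k'/(\beta\ell)\le C\min(k/\ell,\ell/k)$. Also $\ell\mu_k\le2\ell/k$ and $\ell\mu_k\to2/u$. Dominated convergence therefore applies to the sum $A_r/(\beta\ell)$, and its limit is bounded independently of $\tau_\infty$. For finite $\tau_\infty$, the limit is

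$$-2\int_0^\infty\operatorname{Cov}(e^{-uX},X)\frac{du}u=2\operatorname{Cov}(\log X,X),$$

by the identity $\log x=\int_0^\infty(e^{-u}-e^{-ux})\,du/u$. ∎

*Proof of Theorem 3.1(4) for reward.* Bounded $\tau$ forces $\theta\to g$. Passing to subsequences in Lemma S8 therefore gives $\sup_{\theta\le\Theta}\theta A_r\le(2gK+o(1))\beta\ell$. By (14) and (16),

$$(\theta\Phi_r)'\ge2\log(1/\beta)-C-(2gK+o(1))\sqrt{\kappa/\lambda}.$$

This is positive if $\kappa\le(1-\varepsilon)\lambda(\log N)^2/(gK)^2$.

Conversely, fix $\tau$ and take $\theta=\theta_++\tau/(\beta\ell)$. By (10) and (14),

$$(\theta\Phi_r)'\le2\log N+C-(2gK(\tau)-o(1))\sqrt{\kappa/\lambda}.$$

If $K(\tau)$ is close enough to $K$, this is negative whenever $\kappa\ge(1+\varepsilon)\lambda(\log N)^2/(gK)^2$. ∎

### S5.3 Punishment

*Proof of Theorem 3.1(4) for punishment.* For $t\in\{1,\log\kappa\}$, let

$$I_t=\{k:\ k\ge t^2\ell,\ M-k\ge t/\beta\}.$$

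On $(0,1)$ we have

$$\frac1{x(\delta(1)-\delta(x))}=\frac1{(f-g)x}+\frac1{\lambda(1-x)}+O(1).$$

Put $x=1-k/N$. On $I_t$, the smallest value of $x$ is $\kappa^{-1+o(1)}$, and the smallest value of $1-x$ is $\kappa^{-1/2+o(1)}$. Summing gives

$$\sum_{k\in I_t}\frac{\mu_{M-k}}{d_k}=(2Q+o(1))\log\kappa.\tag{17}$$

*Lower bound on the threshold.* In $A_p$, use the first bound of (13) for $k<\ell$ and the second for $M-k<1/\beta$. Each range contributes $O(1)$. The third bound and (17) then give $A_p\le(2Q+o(1))\log\kappa$. Together with (14)–(16), this shows that for every fixed $\varepsilon_1>0$ and all $\theta\le\Theta$,

$$(\theta\Phi_p)'\ge2\log(1/\beta)-C-(g+\varepsilon_1)(2Q+o(1))\log\kappa .$$

Since $\gamma=gQ(1-\gamma)$, this is positive for $\beta\le N^{-\gamma-\varepsilon}$ once $\varepsilon_1$ is small.

*Upper bound on the threshold.* Let $\beta\ge N^{-\gamma+\varepsilon}$. Put $t=\log\kappa$, $\sigma=t/\sqrt\kappa$ and $\theta_-=\theta_+-\sigma$. We first show that, uniformly for $k\in I_t$ and $\theta\in\{\theta_-,\theta_+\}$,

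$$\frac{\psi_k}{q_0}=\sum_{j=0}^{M-k}\frac{q_{k+j}}{q_k}=\frac{1+o(1)}{\beta d_k}.\tag{18}$$

The ratios of consecutive terms decrease in $j$ and equal $\exp(-\beta[d_k+O(\sigma+j/N)])$. Since $d_k\ge ct^2/\sqrt\kappa$, the error is $o(d_k)$ for $j\le\sqrt t/(\beta d_k)$. All these indices lie in the range of summation, because they are $o(N)$ if $k\le N/2$ and $O(\sqrt t/\beta)$ otherwise. As $\beta d_k\to0$ and $t\to\infty$, comparison with geometric series from both sides proves (18).

At $\theta_-$, every $s_j$ is at most $-\sigma$, so $q_0\ge1-e^{-\beta\sigma}\sim\beta\sigma$. At $\theta_+$, we have $q_z\ge cq_0$ for $z\le\ell$, so $q_0\le C/\ell=o(\beta\sigma)$. Hence

$$\psi_k(\theta_-)-\psi_k(\theta_+)\ge(1-o(1))\,\sigma/d_k\qquad(k\in I_t).$$

For the other $k$, this difference is non-negative. Integrating the second inequality of (14) and using (17), we get

$$\Phi_p(\theta_-)-\Phi_p(\theta_+)\ge(2Q-o(1))\,\sigma\log\kappa .$$

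At $\theta_+$, Lemma S6 gives $\sum\mu_k\varphi_k\le2\log(1/\beta)+C$. By (18) and monotonicity in $k$, we have $\psi_k\le C\kappa^{-1/2}$ for $k\ge N/2$. So $\sum\mu_{M-k}\psi_k\le C+CH\kappa^{-1/2}\le C$, and $\Phi_p(\theta_+)\le2\log(1/\beta)+C$. Therefore

$$\theta_-\Phi_p(\theta_-)-\theta_+\Phi_p(\theta_+)\ge2\sigma\big[(gQ-o(1))\log\kappa-\log(1/\beta)-C\big]>0.\qquad∎$$

## S6 Exponential growth and arbitrary profiles

*Proof of Theorem 3.2.* Part 1 follows from Lemma S3 and the bound $\Phi\le4H\,\mathbb E\max_iW_i(Y)$.

For part 2, approximation allows us to assume that $h$ is smooth, non-negative and compactly supported in $(\frac12,\frac52)$. Choose $\eta>0$ with $\eta|h''|\le\frac1{20}$. On $[\frac12,\frac52]$, let $\nu_1$ and $\nu_2$ have densities $\frac1{20}$ and $\frac1{20}+\eta h''$. Both have mass $\frac1{10}$ and first moment $\frac3{20}$.

Let $\chi$ vanish outside $J_1=[0,\frac1{10}]$ and $J_2=[\frac12,\frac35]$. On $J_k$, let it be the non-increasing function that carries Lebesgue measure to $\nu_k$. We first compute $\Lambda$ for $\delta=-\chi$.

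Let $\theta\in[1,2]$. On an initial segment of $J_k$, the function $G_\theta$ falls by

$$u_k(\theta)=\int(t-\theta)^+\,d\nu_k(t)\le\tfrac3{20},$$

and it rises elsewhere. Across each gap between the intervals, taken periodically, it rises by at least $\frac25>u_1+u_2$. Therefore $\min_{[0,1]}G_\theta=-u_1$, and the largest fall over a window of length at most one is $\max(u_1,u_2)$. Two integrations by parts give $u_2-u_1=\eta h\ge0$. Hence $\Lambda=\eta h$ on $[1,2]$. Take $\beta=1/\eta$.

A perturbation of $\delta$ changes $\Lambda$ by at most twice its $L^1$ norm. Approximate $\chi$ in $L^1$ by a continuous function $\tilde\chi$ with values in $(0,3)$, and define

$$B(0)=0,\qquad B(j+1)-B(j)=3-\tilde\chi\big(j/(n-1)\big)>0 .$$

The resulting game is a dilemma. Its gain function is the Bernstein polynomial of $-\tilde\chi$, which converges uniformly to $-\tilde\chi$ as $n\to\infty$. So $\beta\Lambda$ can be made arbitrarily close to $h$, and $\bar\theta$ arbitrarily close to $\int\chi=\frac3{10}$. Part 1 completes the proof. An oscillating $h$ gives any desired number of local minima. ∎

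## S7 The Prisoner's Dilemma

**The value of $\Lambda^*$ when $g>f$.** Here $G=G_\theta$ is concave on $[0,1]$. Thus $G(x+y)\ge\min(G(x),G(1))$ if $x+y\le1$, and $G(x+y)\ge G(1)+\min(0,G(x))$ otherwise. Since $\min_{[0,1]}G=\min(0,G(1))$, we obtain

$$\Lambda(\theta)\le\max_{[0,1]}G-\max(0,G(1)).$$

The right side is non-decreasing for $\theta\le\bar\theta$ and non-increasing for $\theta\ge\bar\theta$. At $\bar\theta$, equality holds and $G(x)=(g-f)x(1-x)/2$. Hence $\Lambda^*=\Lambda(\bar\theta)=(g-f)/8$.

*Proof of Theorem 3.3.* (1) The estimate for $E(\theta_0)$ follows from Theorem 3.2(1), since $\theta_0\to\bar\theta$. Lemma S2 gives $E(\Theta)=O(N^2\log N)$. Conversely, $W\ge1$, so $v_i\ge2-p_0-p_M\ge1$ and $\Phi\ge H$ for every $\theta$.

(2) Fix a small $\varepsilon>0$. For $g+\varepsilon\le\theta\le\Theta$, Lemma S6 gives $\psi_k\le e^{-c\beta k}$. In particular, $p_M=\psi_M$ is exponentially small in $N$. Thus $\mathbb P(Z<k)\to0$ for fixed $k$, and $\psi_k\to e^{-\beta k(\theta-g)}$ uniformly. Symmetrically, for $\theta\le f-\varepsilon$, the number $p_0$ is exponentially small and $\varphi_k\to e^{-\beta k(f-\theta)}$.

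We have $\Psi(x)=\sum_{i\ge1}(e^{-(i-1)x}+e^{-ix})/i$. So (5) and dominated convergence give, uniformly on $[g+\varepsilon,f-\varepsilon]$,

$$\Phi_p\to\Psi(\beta(f-\theta)),\qquad\Phi_r\to\Psi(\beta(\theta-g)).$$

To handle $\theta\ge f-\varepsilon$, write (3) as a sum of four non-negative terms:

$$v_i=(\varphi_{i-1}-p_0)+\varphi_i+(\psi_{M-i}-p_M)+\psi_{N-i}.$$

For punishment, $\Phi_p\ge\sum\varphi_i/i$, and this sum is non-decreasing in $\theta$. At $\theta=f-\varepsilon$ it tends to $-\log(1-e^{-\beta\varepsilon})$, which is arbitrarily large for small $\varepsilon$. The function $\theta\Psi(\beta(f-\theta))$ is increasing, and $f-\bar\theta=\bar\theta-g$. This proves the first limit.

For reward, the last two terms give $\Phi_r\ge\Psi(\beta(\theta-g))-o(1)$ uniformly on $[f-\varepsilon,f+\varepsilon]$. For $\theta\ge f+\varepsilon$, we have $\varphi_i\ge\varphi_M=p_0\ge1-e^{-\beta\varepsilon/2}$, so $\Phi_r\ge Hp_0\to\infty$. Letting $\varepsilon\to0$ proves the second limit. ∎
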